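# A Short Proof of Sure Screening for Sparse Composite Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse composite quantile regression screens ultra-high dimensional covariates over a range of quantile levels. Qu, Hao and Sun (2022) showed that it retains all active covariates with probability tending to one. This article gives a short proof of their theorem under a weaker rate condition. An elementary comparison with random signs replaces symmetrization, contraction, concentration of suprema and peeling, and the only probability inequalities quoted are those of Markov and Hoeffding. The proof specifies how many quantile levels suffice, and it also yields selection and estimation consistency.

**Keywords:** Comparison inequality; Quantile regression; Sparsity; Sure screening.

## 1 Introduction

When covariates far outnumber observations, an analysis usually starts by discarding most of them. Such a reduction has the sure screening property if all relevant covariates survive with probability tending to one (Fan and Lv (2008)). With heterogeneous data, a covariate may be relevant at only some quantiles of the response, so a whole range of quantiles has to be examined (Zheng, Peng and He (2015)).

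For this purpose, Qu, Hao and Sun (2022), hereafter QHS, introduced sparse composite quantile regression (SCQR). It combines a composite check loss (Zou and Yuan (2008)) with a cardinality constraint (Xu and Chen (2014)). Their main result, Theorem 3, is its sure screening property. Their proof is in an online supplement that we have not seen, so our comparisons are with the arguments for closely related estimators.

The difficulty is to bound a nonsmooth loss from below, uniformly over supports and quantile levels. The usual route for a Lipschitz loss has four stages: symmetrization, the contraction principle, a concentration inequality for the supremum, and peeling over radii (Bühlmann and van de Geer (2011); see also Lounici (2008)). Chen and Lee (2020) used Bousquet's inequality to treat $\ell_0$-constrained quantile regression at one level, on a compact parameter space. For penalized estimators over a continuum of levels, Belloni and Chernozhukov (2011) used symmetrization and contraction, and Zheng, Peng and He (2015) used chaining. The last two works assume that the coefficients are Lipschitz in the quantile level.

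This article simplifies the argument in two ways. First, Lemma 1 compares the centered loss directly with a linear function of random signs. With an $\ell_1$ term subtracted, the supremum of that function is zero outside a rare event, so Markov's inequality suffices. Second, Lemma 2 derives the Lipschitz continuity of the coefficients from the conditions of QHS. The theorem then follows by comparing the objective at the estimate and at the true coefficients.

Several ideas are borrowed. With an extra factor 2, Lemma 1 is the classical combination of symmetrization and contraction, and replacing one summand at a time comes from the proof of contraction (Ledoux and Talagrand (1991)). The point $z_0$ in our direct proof is the prediction rule of the minimax forecaster in online learning (Cesa-Bianchi et al. (1997); Cesa-Bianchi and Shamir (2011)). Khribch and Chérief-Abdellatif (2026) also avoid symmetrization, for sums with centered random multipliers. Subtracting a term inside the supremum follows the offset method of Liang, Rakhlin and Sridharan (2015). Extending a local bound by convexity is standard.

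Section 2 recalls the estimator, Section 3 states the results, and Section 4 concludes. Complete proofs follow in the Supplementary Material.

## 2 Methodology

### 2.1 Some Preliminaries

Let $(Y_i,\mathbf X_i)$, $1\le i\le n$, be independent copies of $(Y,\mathbf X)$, where $\mathbf X=(1,x_1,\dots,x_p)^\top$. Let $\Theta\subset(0,1)$ be a fixed finite union of closed intervals of positive length. The conditional quantiles of $Y$ satisfy

$$Q_Y(\tau|\mathbf X)=\mathbf X^\top\boldsymbol\beta^\star_\tau,\qquad\tau\in\Theta. \tag{1}$$

The active set is $M^\star=\{1\le j\le p:\beta^\star_{\tau,j}\ne0\text{ for some }\tau\in\Theta\}$, and $s=|M^\star|$. The dimension and the coefficients may depend on $n$. We write $\|\cdot\|$ for the Euclidean norm.

### 2.2 Sparse Composite Quantile Regression

Partition $\Theta$ by points $\min\Theta=\tau_0<\dots<\tau_K=\max\Theta$ of $\Theta$, and call $\tau_1,\dots,\tau_K$ the grid levels. The mesh is

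$$h=\max_k\ \sup\{\tau_k-\tau:\tau\in\Theta\cap(\tau_{k-1},\tau_k]\}.$$

QHS leave the spacing unspecified. Since the levels are weighted equally, we take $h\le\kappa/K$ for a constant $\kappa$. This covers equal spacing, as well as arbitrary partitions with bounded $K$.

Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$. For a positive integer $t$, the SCQR estimate $\hat D=(\hat{\boldsymbol\beta}_{\tau_1},\dots,\hat{\boldsymbol\beta}_{\tau_K})$ is any minimizer of

$$\mathcal U_n(D)=\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(Y_i-\mathbf X_i^\top\boldsymbol\beta_{\tau_k}) \tag{2}$$

over matrices $D=(\boldsymbol\beta_{\tau_1},\dots,\boldsymbol\beta_{\tau_K})$ with at most $t$ nonzero rows besides the intercept row. The indices of these nonzero rows of $\hat D$ form the selected model $\hat M_t$.

## 3 Theoretical Properties

### 3.1 Regularity Conditions

Let $V$ be the cone of vectors in $\mathbb R^{p+1}$ supported on $\{0\}\cup M$ for some $M\supset M^\star$ with $|M|\le2t$. The following are the conditions of QHS, except that (C3) is required only on $V$. All constants are positive and free of $n$ and $\tau$.

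**(C1)** $\log p=o(n^{\xi_0})$, where $\xi_0<1$.

**(C2)** $s\le t<\omega_1n^{\xi_1}$ and $\min_{j\in M^\star}\{\int_\Theta(\beta^\star_{\tau,j})^2d\tau\}^{1/2}\ge\omega_2n^{-\xi_2}$.

**(C3)** Given $\mathbf X$, the error $Y-\mathbf X^\top\boldsymbol\beta^\star_\tau$ has a density and distribution function $F_\tau(\cdot|\mathbf X)$. For large $n$, all $\tau\in\Theta$ and all $\boldsymbol u\in V$ with $\|\boldsymbol u\|<\delta^*$,

$$\frac1{n^{1-\xi_2}}\sum_{i=1}^n\int_0^{\mathbf X_i^\top\boldsymbol u}\{F_\tau(wn^{-\xi_2}|\mathbf X_i)-F_\tau(0|\mathbf X_i)\}\,dw\ge\nu\|\boldsymbol u\|^2.$$

**(C4)** $\max_{i,j}|x_{ij}|\le m$, where we may take $m\ge1$.

It is enough that the design satisfies (C3) and (C4) with probability tending to one. QHS further assume $\max\{\xi_1+\xi_2,\ \xi_1/2+2\xi_2\}<(1-\xi_0)/2$. Adding these two inequalities gives the weaker condition used here:

$$\xi_0+\tfrac32\xi_1+3\xi_2\le1. \tag{3}$$

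### 3.2 Sure Screening Property

**Theorem 1** (Sure Screening Property). *Suppose that (C1)–(C4) and (3) hold. Then, for sufficiently large $K$,*

$$P\{M^\star\subset\hat M_t\}\to1\quad\text{as }n\to\infty.$$

*Precisely, there is a constant $C_0$ such that either of the following suffices:*

**(K1)** $K\ge C_0\,t^{1/2}n^{\xi_2}$;

**(K2)** $\min_{j\in M^\star}\max_{1\le k\le K}|\beta^\star_{\tau_k,j}|\ge\omega n^{-\xi_2}$ *for some constant $\omega>0$.*

Theorem 1 is Theorem 3 of QHS under the weaker condition (3), with "sufficiently large" made explicit. Under (K1), it applies to every model satisfying the conditions, with no upper bound on $K$.

Condition (K2) allows a fixed $K$. It holds whenever the averages $K^{-1}\sum_k(\beta^\star_{\tau_k,j})^2$ are at least a constant multiple of the integrals in (C2). In particular, if the active coefficient functions do not change with $n$, it holds for every large fixed $K$, since these functions are continuous by Lemma 2.

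**Corollary 1.** *Under the conditions of Theorem 1, $P\{\hat M_s=M^\star\}\to1$, and*

$$\max_{1\le k\le K}\|\hat{\boldsymbol\beta}_{\tau_k}-\boldsymbol\beta^\star_{\tau_k}\|=O_p\big(\{t\log(np)/n\}^{1/2}\big).$$

*Under (K1), the step function $\hat{\boldsymbol\beta}_\tau=\sum_k\hat{\boldsymbol\beta}_{\tau_k}I(\tau_{k-1}<\tau\le\tau_k)$ also satisfies, for a constant $c$,*

$$P\Big\{\Big[\int_\Theta\|\hat{\boldsymbol\beta}_\tau-\boldsymbol\beta^\star_\tau\|^2d\tau\Big]^{1/2}\ge cn^{-\xi_2}\Big\}\to0.$$

Corollary 1 recovers Corollary 1 and Theorem 5 of QHS, and adds a faster rate that is uniform over the grid.

**Remark 1.** The qualifications on the grid cannot be dropped. Section S3 shows that (C1)–(C4) alone permit neither a threshold for $K$ that is free of $n$ nor completely arbitrary spacing.

## 4 Conclusions

The sure screening property of the SCQR comes from comparing two quantities. Fitting noise lowers the objective by at most a constant times $t\log(np)/n$. Omitting an active covariate costs at least a constant times $n^{-2\xi_2}$ at each of a fraction of the levels, and this fraction is at least of order $t^{-1/2}n^{-\xi_2}$. Under (3), the cost exceeds the gain. The results of QHS on the information criterion and the iterative algorithm are separate and are not treated here.

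## Supplementary Material

### S1 Notation and Lemmas

Condition on a design satisfying (C3) and (C4), and let $n$ be large. All bounds below are uniform over such designs. Under (K2), decrease $\omega_2$ if necessary so that $\omega_2\le\omega$. Put $c=\min(\delta^*,\omega_2)/2$ and

$$r=cn^{-\xi_2},\qquad B=m\sqrt{2t+1},\qquad\ell=\frac{\nu r}B,\qquad\eta=\frac{B^2\{\log(pn^3)+2\}}{\nu n}.$$

For $\boldsymbol v\in V$, we have $|\mathbf X_i^\top\boldsymbol v|\le m\|\boldsymbol v\|_1\le B\|\boldsymbol v\|$. By (C1), (C2) and (3), $\ell\to0$, $n\ell\to\infty$, and

$$\eta/(r^2\ell)=O\{t^{3/2}n^{3\xi_2-1}\log(np)\}\to0. \tag{4}$$

Write $q_i(\tau)=\mathbf X_i^\top\boldsymbol\beta^\star_\tau$. The function $y\mapsto\rho_\tau(Y_i-y)$ has derivative $I(Y_i\le y)-\tau$ except at $Y_i$. Hence, as in Knight (1998), moving from $\boldsymbol\beta^\star_\tau$ to $\boldsymbol\beta^\star_\tau+\boldsymbol v$ changes the average loss at level $\tau$ by

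$$G_\tau(\boldsymbol v)=\frac1n\sum_{i=1}^n\int_{q_i(\tau)}^{q_i(\tau)+\mathbf X_i^\top\boldsymbol v}\{I(Y_i\le y)-\tau\}\,dy. \tag{5}$$

Its mean $g_\tau(\boldsymbol v)$ is obtained by replacing $I(Y_i\le y)$ with $H_i(y)=P(Y_i\le y|\mathbf X_i)$. Both $G_\tau$ and $g_\tau$ are convex and vanish at zero.

Since $H_i(q_i(\tau))=\tau$, condition (C3) with $\boldsymbol u=n^{\xi_2}\boldsymbol v$ gives $g_\tau(\boldsymbol v)\ge\nu\|\boldsymbol v\|^2$ for $\boldsymbol v\in V$ with $\|\boldsymbol v\|\le r$. By convexity along rays,

$$g_\tau(\boldsymbol v)\ge\nu\|\boldsymbol v\|\min(\|\boldsymbol v\|,r),\qquad\boldsymbol v\in V. \tag{6}$$

**Lemma 1** (Comparison). *Let $a,z_1,\dots,z_n$ be continuous real functions on a nonempty compact set $T\subset\mathbb R^{p+1}$. Let $\phi_1,\dots,\phi_n$ be independent random 1-Lipschitz functions on $\mathbb R$ with $E\phi_i(z)=0$ for every $z$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Then*

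$$E\sup_T\Big\{a+\sum_i\phi_i(z_i)\Big\}\le E\sup_T\Big\{a+\sum_i\sigma_iz_i\Big\}.$$

*Proof.* For $n=1$, put $a_\pm=\sup_T(a\pm z_1)$ and $z_0=(a_+-a_-)/2$. Both $a+(z_1-z_0)$ and $a-(z_1-z_0)$ are at most $(a_++a_-)/2$. Thus, everywhere on $T$,

$$a+\phi_1(z_1)\le a+|z_1-z_0|+\phi_1(z_0)\le\tfrac12(a_++a_-)+\phi_1(z_0).$$

Since $z_0$ is not random, the right side has mean $(a_++a_-)/2=E\sup_T(a+\sigma_1z_1)$.

For general $n$, take the signs independent of the $\phi_i$, and replace $\phi_i(z_i)$ by $\sigma_iz_i$ one index at a time. At each step, condition on the other summands and absorb them into $a$. ∎

**Lemma 2** (Continuity). *If $\tau,\tau'\in\Theta$ and $|\tau'-\tau|\le\ell$, then*

$$\|\boldsymbol\beta^\star_{\tau'}-\boldsymbol\beta^\star_\tau\|\le B|\tau'-\tau|/(2\nu)\le r/2.$$

*Proof.* Let $\boldsymbol v=\boldsymbol\beta^\star_{\tau'}-\boldsymbol\beta^\star_\tau\in V$. In $g_\tau(\boldsymbol v)+g_{\tau'}(-\boldsymbol v)$, the integrals of $H_i$ cancel. By (6),

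$$2\nu\|\boldsymbol v\|\min(\|\boldsymbol v\|,r)\le g_\tau(\boldsymbol v)+g_{\tau'}(-\boldsymbol v)=\frac{\tau'-\tau}n\sum_i\mathbf X_i^\top\boldsymbol v\le B|\tau'-\tau|\,\|\boldsymbol v\|.$$

Hence $\min(\|\boldsymbol v\|,r)\le B|\tau'-\tau|/(2\nu)\le r/2$, and the minimum must equal $\|\boldsymbol v\|$. ∎

**Lemma 3** (Uniform Lower Bound). *With probability $1-O(1/n)$,*

$$G_\tau(\boldsymbol v)\ge\frac\nu2\min(\|\boldsymbol v\|,r)^2-\eta\qquad\text{for all }\tau\in\Theta,\ \boldsymbol v\in V. \tag{7}$$

*Proof.* Let $\lambda=\{2\log(pn^3)/n\}^{1/2}$, $T=\{\boldsymbol v:m\|\boldsymbol v\|_1\le B\}$, and

$$W_\tau=\sup_{\boldsymbol v\in T}\{g_\tau(\boldsymbol v)-G_\tau(\boldsymbol v)-\lambda m\|\boldsymbol v\|_1\}\ge0.$$

By (5),

$$g_\tau(\boldsymbol v)-G_\tau(\boldsymbol v)=\frac1n\sum_i\phi_i(\mathbf X_i^\top\boldsymbol v),\qquad\phi_i(z)=\int_{q_i(\tau)}^{q_i(\tau)+z}\{H_i(y)-I(Y_i\le y)\}\,dy. \tag{8}$$

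The integrand is centered and lies in $[-1,1]$, so Lemma 1 applies. The vector $\mathbf S=(mn)^{-1}\sum_i\sigma_i\mathbf X_i$ satisfies $\|\mathbf S\|_\infty\le1$, and therefore

$$EW_\tau\le E\sup_{\boldsymbol v\in T}m\{\mathbf S^\top\boldsymbol v-\lambda\|\boldsymbol v\|_1\}\le B\,P(\|\mathbf S\|_\infty>\lambda)\le2B(p+1)e^{-n\lambda^2/2}\le\frac{4B}{n^3}.$$

The third step applies the inequality $P(|\sum_i\sigma_ib_i|>\lambda)\le2\exp\{-\lambda^2/(2\sum_ib_i^2)\}$ of Hoeffding (1963) to each coordinate of $\mathbf S$.

Choose at most $n$ points of $\Theta$ such that every point of $\Theta$ is within $1/n$ of one of them. By Markov's inequality, $W_\tau\le B^2/(\nu n)$ at all chosen points, except with probability at most $4\nu/n$. By Lemma 2, changing $\tau$ by at most $1/n$ moves each limit of integration in (8) by at most $B^2/(2\nu n)$. Hence, on the same event, $W_\tau\le2B^2/(\nu n)$ for all $\tau\in\Theta$.

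If $\boldsymbol v\in V$ and $\|\boldsymbol v\|\le r$, then $\boldsymbol v\in T$ because $r\le1$. By (6) and the inequality $\lambda B\|\boldsymbol v\|\le\nu\|\boldsymbol v\|^2/2+\lambda^2B^2/(2\nu)$,

$$G_\tau(\boldsymbol v)\ge\nu\|\boldsymbol v\|^2-\lambda B\|\boldsymbol v\|-\frac{2B^2}{\nu n}\ge\frac\nu2\|\boldsymbol v\|^2-\eta.$$

If $\|\boldsymbol v\|>r$, convexity gives $G_\tau(\boldsymbol v)\ge(\|\boldsymbol v\|/r)\,G_\tau(r\boldsymbol v/\|\boldsymbol v\|)\ge\nu r^2/2-\eta$, because the last quantity is positive by (4). ∎

### S2 Proofs of the Main Results

*Proof of Theorem 1.* Take $C_0=\sqrt3\,\kappa m/(\nu c)$, so that (K1) implies $h\le\ell$. Work on the event (7), and suppose that some $j\in M^\star$ is not in $\hat M_t$.

By (C2), $|\beta^\star_{\tau^\circ,j}|\ge2r$ at some $\tau^\circ\in\Theta$. Under (K2), take $\tau^\circ$ to be a grid level. Let $J\subset\Theta$ be a closed interval of length $\ell$ containing $\tau^\circ$. By Lemma 2, $|\beta^\star_{\tau,j}|\ge r$ on $J$.

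Under either (K1) or (K2), $J$ contains a grid level. By the definition of $h$, it also contains at least $\lfloor\ell/h\rfloor$ of them. Their number is therefore at least $\ell/(2h)\ge K\ell/(2\kappa)$.

Put $\hat{\boldsymbol v}_k=\hat{\boldsymbol\beta}_{\tau_k}-\boldsymbol\beta^\star_{\tau_k}\in V$. Since $\hat\beta_{\tau_k,j}=0$, we have $\|\hat{\boldsymbol v}_k\|\ge r$ whenever $\tau_k\in J$. The matrix $D^\star=(\boldsymbol\beta^\star_{\tau_1},\dots,\boldsymbol\beta^\star_{\tau_K})$ is feasible because $s\le t$. By (7),

$$0\ge\mathcal U_n(\hat D)-\mathcal U_n(D^\star)=\frac1K\sum_{k=1}^KG_{\tau_k}(\hat{\boldsymbol v}_k)\ge\frac{\nu r^2\ell}{4\kappa}-\eta.$$

This contradicts (4) for large $n$. ∎

*Proof of Corollary 1.* The first claim is Theorem 1 with $t=s$, since $|\hat M_s|\le s$.

On the event (7), we have $M^\star\subset\hat M_t$, so replacing a single column of $\hat D$ by its true value preserves feasibility. Hence $G_{\tau_k}(\hat{\boldsymbol v}_k)\le0$ for every $k$. By (7) and (4),

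$$\max_k\|\hat{\boldsymbol v}_k\|\le(2\eta/\nu)^{1/2}<r/2,$$

which proves the second claim. Under (K1), $h\le\ell$, so Lemma 2 gives $\|\hat{\boldsymbol\beta}_\tau-\boldsymbol\beta^\star_\tau\|<r$ for all $\tau\in\Theta\setminus\{\tau_0\}$. Integrating proves the third claim. ∎

### S3 An Example for Remark 1

This example is not used in the proofs above. Let $\Theta=[1/4,3/4]$, $\tau_k=1/4+k/(2K)$, $p=2$ and $t=1$. Let $x_1,x_2$ be uniform signs and $U$ be uniform on $(0,1)$, all independent. Set

$$Y=U+x_1b_n(U),\qquad b_n(\tau)=n^{-\xi_2}\psi\{2N(\tau-1/4)\}.$$

Here $\psi$ is a nonzero smooth function of period one that vanishes near the integers, and $N$ is the largest factorial not exceeding $\log n$.

Since $b_n$ and $b_n'$ tend to zero uniformly, model (1) holds for large $n$ with $\boldsymbol\beta^\star_\tau=(\tau,b_n(\tau),0)^\top$. The conditional density of $Y$ tends to one uniformly on $[1/8,7/8]$, and $n^{-1}\sum_i\mathbf X_i\mathbf X_i^\top$ tends to the identity. Also, $\int_\Theta b_n^2=\frac12n^{-2\xi_2}\int_0^1\psi^2$. Thus (C1)–(C4) hold, with $M^\star=\{1\}$.

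Fix $K$. For large $n$, $K$ divides $N$, so $b_n$ vanishes within $c'/N$ of every grid level, for a constant $c'>0$. For $y$ in these neighborhoods, $I(Y_i\le y)=I(U_i\le y)$. By (5), the joint law of the functions $G_{\tau_k}$ on $\{\|\boldsymbol v\|\le r\}$ is then unchanged when the coordinates $v_1$ and $v_2$ are exchanged.

By Lemma 3, with probability tending to one, the minima for both candidate models lie in this ball. Hence some minimizer of (2) omits $x_1$ with probability at least $1/2-o(1)$. So no fixed $K$ suffices for this model. The same argument applies after inserting any number of further levels within $c'/(2N)$ of $\tau_1$, so a restriction on the spacing is also needed.
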